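# A Short Convergence Proof for Consensus-Based Identification of Errors-in-Variables Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—An elementary proof is given of the almost sure convergence of the two-stage decentralized identification algorithm of Stanković, Stanković and Stipanović. The system is stable, the noises are i.i.d. with finite fourth moments, and the measured products are unbiased. The network is independent of the signals, has positive weights bounded away from zero, and conveys the required measurement information to every agent in bounded time. The covariance errors are shown to be $o(t^{-\delta})$ for every $0<\delta<\min\{\kappa,1/2\}$, where $\kappa>0$ depends on the network. An example shows that this dependence cannot be removed. The parameter estimates converge to a solution of the modified Yule-Walker equations for any truncation levels increasing to infinity. The proof uses no classification of nonnegative matrices, no martingale limit theorem and no general theorem on stochastic approximation.

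## I. INTRODUCTION

Consensus schemes allow agents that each observe part of a large system to build a model of all of it. For errors-in-variables systems, such an algorithm was proposed by Stanković, Stanković and Stipanović [1], extending the centralized method of Chen [2]. The agents estimate covariances by stochastic approximation with consensus. Each agent then solves the modified Yule-Walker equations by a recursion with expanding truncations. Theorems 1 and 2 of [1] give an almost sure rate for the first stage, and Theorem 3 gives convergence of the second.

The analysis in [1] starts with two lemmas on reducible stochastic matrices. It expands the noise through a state model, applies a theorem on weighted martingale sums from [3], and repeats the argument for a rescaled recursion to obtain a rate. The second stage is referred to the general theory of expanding truncations [2], [3]. The same authors returned to decentralized identification in [4], whose proofs were not available to us for comparison.

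Later general results do not directly cover this setting. Distributed expanding truncations are treated in [5] for doubly stochastic weights on a strongly connected graph. Row-stochastic weights are allowed in [6], which gives mean-square bounds. The pathwise rates in [7] require a positive definite limit matrix and gains $t^{-\chi}$ with $\chi<1$. For a fixed contraction with Markovian noise, [8] obtains a rate threshold of the same form as ours, using a Poisson equation and a smoothed Lyapunov function.

Our proof follows one path through the network to bound the transition matrices, and uses one orthogonality relation to bound the noise. The binary expansion of $t$ then gives convergence and its rate together. These devices are classical. The path estimate comes from consensus theory [9], [10], and the termwise expansion of products is standard for linear processes [11]. The binary decomposition is due to Rademacher and Menshov [12], [13]; see [14] for a related use with stochastic convolutions. The second stage uses a quasi-Fejér inequality, as in [15]. The contribution here is to combine these devices into a short proof of all three theorems, with every required estimate proved in the text.

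Two points about the statements in [1] need attention. First, its proof uses three unlisted conditions. We collect them in A0) and show that none can be omitted. Second, its rate $o(t^{-\delta})$ comes with the range $0<\delta<1/2$ but no quantifier. Read as "for some $\delta$", the statement is proved below. Read as "for every $\delta$", it is false. We obtain the range $\delta<\min\{\kappa,1/2\}$ and show that the bound $\kappa$ is sharp. The final parameter convergence theorem is obtained in full, and without the growth restriction on truncation levels used in [1].

Section II recalls the model and the algorithm. All proofs are in Section III.

## II. PROBLEM DEFINITION AND ALGORITHM FORMULATION

Let the output $y(t)\in\mathbb R^n$ and the input $u(t)\in\mathbb R^m$ be the stationary solution of

$$A(z)y(t)=B(z)u(t),\qquad P(z)u(t)=Q(z)\varepsilon(t),\tag{1}$$

where $z$ is the backward shift. The matrix polynomials have degree at most $\nu$. The constant terms of $A,P,Q$ are identity matrices, and $B(0)=0$. Both $A$ and $P$ are diagonal and stable, that is, invertible for $|z|\le1$.

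Stack $y(t)$ and $u(t)$ into $w(t)$. Agent $i\in\{1,\dots,N\}$ has access to some components of

$$w^{(i)}(t)=w(t)+\xi^{(i)}(t).$$

The binary variable $I_k^{(i)}(t)$ equals one when it observes component $k$ at time $t$. The sequences $\varepsilon,\xi^{(1)},\dots,\xi^{(N)}$ are mutually independent. Each is i.i.d. with mean zero and finite fourth moment. We stack them into one i.i.d. sequence $\zeta(t)$.

The equation for $w_k$ in (1) expresses $w_k(t)$ as $\theta_k^\top\varphi_k(t)$ plus, for an input, a moving average of $\varepsilon$. Here $\theta_k$ holds the unknown coefficients. The regressor $\varphi_k(t)$ holds past values of $w_k$ and, for an output, of the inputs. Let $\psi_k(t)$ hold the same signals at times $t-1-\lambda,\dots,t-1-\lambda-\mu$, for chosen integers $\lambda\ge\deg Q$ and $\mu\ge0$. Since $\psi_k(t)$ is uncorrelated with the moving average, we have the modified Yule-Walker equations

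$$W=\theta^\top G,\tag{2}$$

where

$$\theta=\operatorname{diag}\{\theta_k\},\quad G=\operatorname{diag}\{E[\varphi_k(t)\psi_k(t)^\top]\},\quad W=\operatorname{diag}\{E[w_k(t)\psi_k(t)^\top]\}.$$

The first stage of the algorithm of [1] works entry by entry. Each entry of the diagonal blocks of $G$ and $W$ has the form $r=E[w_k(t-a)w_l(t-b)]$. The corresponding measured product and its availability indicator are

$$X_i(t)=w_k^{(i)}(t-a)\,w_l^{(i)}(t-b),\qquad \gamma_i(t)=I_k^{(i)}(t-a)\,I_l^{(i)}(t-b).$$

For $t\ge1$, agent $i$ updates its estimate of $r$ by

$$\rho^{(i)}(t)=\sum_{j=1}^Nc_{ij}(t)\Big[\rho^{(j)}(t-1)+\frac{\gamma_j(t)}t\big(X_j(t)-\rho^{(j)}(t-1)\big)\Big].\tag{3}$$

The random matrix $C(t)=[c_{ij}(t)]$ is row-stochastic with positive diagonal, and may differ from entry to entry. For $i\ne j$, we have $c_{ij}(t)>0$ exactly when the link from $j$ to $i$ in a directed graph $\mathcal G$ is active. Entries outside the diagonal blocks follow (3) with $X_j=0$ and $\gamma_j=1$, so they vanish for $t\ge1$.

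Let $G^{(i)}(t)$ and $W^{(i)}(t)$ be the resulting matrices. The second stage computes

$$\hat\theta^{(i)}(t)=\theta^{(i)}(t-1)+\frac1tG^{(i)}(t)\big[W^{(i)}(t)^\top-G^{(i)}(t)^\top\theta^{(i)}(t-1)\big].\tag{4}$$

Let $\sigma$ be the number of truncations agent $i$ has made so far. If $\hat\theta^{(i)}(t)$ has norm at most $M(\sigma)$, the agent sets $\theta^{(i)}(t)=\hat\theta^{(i)}(t)$. Otherwise it truncates, setting $\theta^{(i)}(t)=0$. The levels $M(\sigma)$ increase to infinity. All initial estimates are arbitrary and almost surely finite.

## III. CONVERGENCE ANALYSIS

Fix one entry $r$. Write $\mathbf 1$ for the vector of ones, and put

$$R(t)=[\rho^{(i)}(t)]_{i=1}^N,\quad x(t)=R(t)-r\mathbf 1,\quad e(t)=[X_i(t)-r]_{i=1}^N,\quad \Gamma(t)=\operatorname{diag}\{\gamma_i(t)\}.$$

Then (3) becomes

$$x(t)=F(t)x(t-1)+\frac1tC(t)\Gamma(t)e(t),\qquad F(t)=C(t)\Big(I-\frac{\Gamma(t)}t\Big).\tag{5}$$

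Set $\Phi(t,s)=F(t)\cdots F(s+1)$ and $\Phi(s,s)=I$. We use $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|\cdot|$ for their Euclidean counterparts. The matrices $\Phi(t,s)$ and $C(t)\Gamma(t)$ are nonnegative with row sums at most one, so their $\|\cdot\|$-norms are at most one. The letter $K$ denotes finite constants independent of time.

The assumptions are as follows.

**A0)** The positive weights $c_{ij}(t)$ are at least some $\alpha>0$. The process $\{C(t),\Gamma(t)\}$ is independent of $\{\zeta(t)\}$. The products are unbiased: $EX_i(t)=r$.

**A1)** Every node of $\mathcal G$ can be reached from the set $\mathcal N^*$ of agents with access to both $w_k$ and $w_l$.

**A2)** Almost surely, each link is active at least once in any $T$ consecutive instants, where $T$ is a fixed integer.

**A3)** Almost surely, each $i\in\mathcal N^*$ has $\gamma_i(t)=1$ at least once in any $T$ consecutive instants.

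*Remark 1:* A1)–A3) follow from the assumptions with the same labels in [1]. The first part of A0) is needed for the divergence of the series in [1, (21)], and the other two for the martingale argument that follows it. Unbiasedness is automatic if $\lambda\ge\nu$, because then $a\ne b$. No part of A0) can be omitted:

- Suppose only the first of two agents measures, and $c_{21}(t)=2^{-t}$. Then $\rho^{(2)}(t)$ retains a fraction at least $\prod_{s\ge1}(1-2^{-s})>0$ of its initial value.
- Suppose two agents always measure, and both give weight $2/3$ to the one with the larger $X_j(t)$. By the ergodic theorem, the estimates tend to $r+\frac16E|X_1(t)-X_2(t)|$.
- The estimate of a single agent that always measures tends to $EX_1(t)$, whether or not this equals $r$.

Call $\kappa>0$ a *forgetting exponent* if, almost surely, there is a finite $K$ such that

$$\|\Phi(t,s)\|\le K(s/t)^\kappa\qquad(1\le s\le t).\tag{6}$$

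**Lemma 1:** Under A0)–A3), $\kappa_0=\alpha^L/L$ is a forgetting exponent, where $L=NT$.

*Proof:* Fix $s$ and consider the row-sum deficits $d(t)=\mathbf 1-\Phi(t,s)\mathbf 1\in[0,1]^N$. For $t>s$,

$$d_i(t)=\sum_jc_{ij}(t)\Big[d_j(t-1)+\frac{\gamma_j(t)}t\big(1-d_j(t-1)\big)\Big].$$

Hence

$$d_i(t)\ge\alpha\max\{d_j(t-1),\ \gamma_j(t)/t\}\quad\text{whenever }c_{ij}(t)>0.\tag{7}$$

Given $i$, choose a path of at most $N-1$ links from some $j\in\mathcal N^*$ to $i$. Divide $(s,s+L]$ into $N$ windows of length $T$. Start at an instant of the first window at which $\gamma_j=1$. There (7) gives $d_j\ge\alpha/(s+L)$. Cross one link of the path in each subsequent window, at an instant when it is active, and stay in place at all other instants. By (7), each of these at most $L-1$ steps costs at most a factor $\alpha$.

Thus $d_i(s+L)\ge\alpha^L/(s+L)$ for every $i$. Using $1-\kappa_0v\le(1+v)^{-\kappa_0}$ for $v\ge0$, we obtain

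$$\|\Phi(s+L,s)\|\le1-\frac{\kappa_0L}{s+L}\le\Big(\frac{s+L}{s+2L}\Big)^{\kappa_0}.$$

Multiply these bounds over the $\lfloor(t-s)/L\rfloor$ complete blocks in $(s,t]$. The product telescopes and gives $\|\Phi(t,s)\|\le((s+L)/t)^{\kappa_0}$, which implies (6). ∎

**Lemma 2:** If $EX_i(t)=r$ for all $i$, there is a $K$ such that every finite family of deterministic $N\times N$ matrices $H_s$ satisfies

$$E\Big\|\sum_sH_se(s)\Big\|^2\le K\sum_s\|H_s\|^2.$$

*Proof:* It suffices to treat one component $e_i$ with scalar weights $h_s$. By stability, the two factors of $X_i(s)$ have the form

$$\sum_{p\ge0}f_p^\top\zeta(s-p),\qquad\sum_{q\ge0}g_q^\top\zeta(s-q),$$

with $\sum|f_p|$ and $\sum|g_q|$ finite. Both series converge absolutely in $L^4$. Therefore $e_i(s)=\sum_{p,q}e_{pq}(s)$ in $L^2$, where $e_{pq}(s)$ is the centered product of the $p$th and $q$th terms.

For fixed $p,q$, the variables $e_{pq}(s)$ are orthogonal. If $p=q$, they are independent and centered. If $p\ne q$ and $s'<s$, the newest innovation $\zeta(s-\min\{p,q\})$ enters $e_{pq}(s)e_{pq}(s')$ linearly and is independent of the other factors.

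Also, $\|e_{pq}(s)\|_{L^2}\le|f_p||g_q|(E|\zeta(0)|^4)^{1/2}$. The triangle inequality over $p,q$ now gives

$$\Big\|\sum_sh_se_i(s)\Big\|_{L^2}\le(E|\zeta(0)|^4)^{1/2}\Big(\sum_{p,q}|f_p||g_q|\Big)\Big(\sum_sh_s^2\Big)^{1/2}.\qquad∎$$

**Theorem 1:** Assume A0)–A3), and let $\kappa$ be any forgetting exponent, for instance $\kappa_0$. For every $0<\delta<\min\{\kappa,1/2\}$,

$$\|R(t)-r\mathbf 1\|=o(t^{-\delta})\quad\text{almost surely.}$$

*Proof:* Decreasing $\kappa$ preserves (6), so we may assume $\delta<\kappa<1/2$. Choose $\beta\in(\delta,\kappa)$. By independence, we may condition on $\{C(t),\Gamma(t)\}$ and treat these matrices as deterministic.

Write $t=2^jq$ with $q$ odd. Let $t^-=t-2^j$, which is $t$ with its last nonzero binary digit erased. By (5),

$$x(t)=\Phi(t,t^-)x(t^-)+S(t),\qquad S(t)=\sum_{t^-<s\le t}\frac1s\Phi(t,s)C(s)\Gamma(s)e(s).\tag{8}$$

a) We first bound $S(t)$. Lemma 2 and (6) give

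$$E\|S(t)\|^2\le Kt^{-2\kappa}\sum_{t^-<s\le t}s^{2\kappa-2}\le\frac{Kt^{-2\kappa}}q.$$

For $q=1$, the last inequality holds because $\sum_{s\ge1}s^{2\kappa-2}<\infty$. For $q\ge3$, the sum has $t/q$ terms, each at most $1/s\le2/t$. Consequently,

$$E\sum_{t\ge1}t^{2\beta}\|S(t)\|^2\le K\sum_{j\ge0}2^{-2j(\kappa-\beta)}\sum_{q\ge1}q^{-1-2(\kappa-\beta)}<\infty.$$

So there is an almost surely finite $V$ with $\|S(t)\|\le Vt^{-\beta}$ for all $t$.

b) Apply (8) at $t,\ t^-,\ (t^-)^-,\dots$ until zero is reached. This takes at most $1+\log_2t$ steps. Every nonzero index visited retains the leading binary digit of $t$, and so exceeds $t/2$. Since all transition matrices have norm at most one,

$$\|x(t)\|\le\|\Phi(t,0)\|\,\|x(0)\|+(1+\log_2t)\,V\,(t/2)^{-\beta}.$$

As $\|\Phi(t,0)\|\le\|\Phi(t,1)\|\le Kt^{-\kappa}$, both terms are $o(t^{-\delta})$. ∎

*Remark 2:* The bound $\delta<\kappa$ is sharp. Let $C(t)=\mathbf 1\mathbf 1^\top/N$. Suppose $N_0$ agents, with $1\le N_0<N$, always measure all signals, and the others measure nothing. With $\lambda\ge\nu$, all assumptions hold. For $\kappa=N_0/N$,

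$$\Phi(t,s)\mathbf 1=\prod_{j=s+1}^t\Big(1-\frac\kappa j\Big)\mathbf 1,$$

and the product lies between positive constant multiples of $((s+1)/t)^\kappa$. Thus $\kappa$ is a forgetting exponent.

Two runs on the same data, started at $R(0)$ and $R(0)+\mathbf 1$, differ by a vector of exact order $t^{-\kappa}$. Their errors cannot both be $o(t^{-\kappa})$. In particular, for $N=3$ and $N_0=1$, the conclusion of Theorem 1 fails for every $\delta\in[1/3,1/2)$. The step of [1] that fails for these $\delta$ is the decay claimed for the rescaled transition matrix after its equation (28).

*Remark 3:* The whole range $0<\delta<1/2$ is obtained whenever $1/2$ is a forgetting exponent. A larger gain achieves this on any network satisfying A0)–A3). Replace $1/t$ in (3) by $g/(t+g-1)$, with $g\ge\max\{1,1/(2\kappa_0)\}$. The block bound in Lemma 1 becomes $1-g\kappa_0L/(s+g-1+L)$, and the same telescoping gives the exponent $g\kappa_0\ge1/2$. The new gains are at most $\min\{1,g/t\}$, so the proof of Theorem 1 changes only in its constants.

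We now pass from one entry to the full matrices.

**Theorem 2:** Assume A0)–A3) for every entry of the diagonal blocks of $G$ and $W$, together with

**A4)** every input-input pair and every output-input pair is jointly accessible to some agent.

Choose a forgetting exponent for each entry, and let $\kappa>0$ be the smallest of them. For every agent $i$ and every $0<\delta<\min\{\kappa,1/2\}$, almost surely

$$|G^{(i)}(t)-G|+|W^{(i)}(t)-W|=o(t^{-\delta}).\tag{9}$$

*Proof:* Each entry involves two inputs, an input and an output, or one output twice. Thus A4) provides the access to these pairs that A1) requires. Apply Theorem 1 to each of the finitely many entries. ∎

The second stage needs no further probability theory.

**Theorem 3:** Under the assumptions of Theorem 2, and for any truncation levels increasing to infinity, the following holds almost surely. Each agent truncates finitely often, and $\theta^{(i)}(t)$ converges to a solution of (2). If $G$ has full row rank, the limit is the true parameter $\theta$.

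*Proof:* Fix an agent and a sample path on which (9) holds for some $\delta>0$. Drop the agent index, write time as a subscript, and put $\Delta_t=\theta_t-\theta$ and $\hat\Delta_t=\hat\theta_t-\theta$. By (2), (4) and (9),

$$\hat\Delta_t=\Big(I-\frac{G_tG_t^\top}t\Big)\Delta_{t-1}+b_t,\qquad b_t=\frac1tG_t(W_t-\theta^\top G_t)^\top=O(t^{-1-\delta}).\tag{10}$$

The matrices $G_tG_t^\top$ are bounded and positive semidefinite. Hence $|I-G_tG_t^\top/t|\le1$ for all $t$ beyond some $t_0$. Since $\Delta_t$ equals either $\hat\Delta_t$ or $-\theta$, induction gives, for $t>t_0$,

$$\max\{|\Delta_t|,|\hat\Delta_t|\}\le|\Delta_{t_0}|+|\theta|+\sum_{t_0<s\le t}|b_s|.$$

The right side is bounded. Infinitely many truncations would push $M(\sigma)$ above the norms of all the $\hat\theta_t$, after which no truncation could occur. So there are only finitely many.

After the last truncation, (9), (10) and boundedness give

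$$\Delta_t=\Big(I-\frac{GG^\top}t\Big)\Delta_{t-1}+O(t^{-1-\delta}).$$

In an orthonormal eigenbasis of $GG^\top$, each entry therefore satisfies $v_t=(1-\eta/t)v_{t-1}+h_t$, where $\eta\ge0$ is an eigenvalue and $\sum|h_t|<\infty$. For a sufficiently large $t_1>\eta$,

$$v_t=v_{t_1}\prod_{j=t_1+1}^t\Big(1-\frac\eta j\Big)+\sum_{s=t_1+1}^th_s\prod_{j=s+1}^t\Big(1-\frac\eta j\Big).$$

If $\eta=0$, this converges. If $\eta>0$, each product lies in $[0,1]$ and tends to zero, so $v_t\to0$ by dominated convergence.

Thus $\Delta_t$ tends to a matrix $\Delta$ with $GG^\top\Delta=0$, and hence $G^\top\Delta=0$. It follows that $(\theta+\Delta)^\top G=W$. If $G$ has full row rank, then $\Delta=0$. ∎

## REFERENCES

[1] M. S. Stanković, S. S. Stanković and D. M. Stipanović, "Decentralized identification for errors-in-variables systems based on a consensus algorithm," *Proc. 50th IEEE Conf. Decision and Control and European Control Conf.*, 2011.

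[2] H.-F. Chen, "Recursive identification for multivariate errors-in-variables systems," *Automatica*, vol. 43, pp. 1234–1242, 2007.

[3] H.-F. Chen, *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[4] M. S. Stanković, S. S. Stanković and D. M. Stipanović, "Consensus-based decentralized real-time identification of large-scale systems," *Automatica*, vol. 60, 2015.

[5] J. Lei and H.-F. Chen, "Distributed stochastic approximation algorithm with expanding truncations," arXiv:1410.7180.

[6] Y. Lin, V. Gupta and J. Liu, "Finite-time error bounds for distributed linear stochastic approximation," arXiv:2111.12665.

[7] M. A. Kouritzin and S. Sadeghi, "Convergence rates and decoupling in linear stochastic approximation algorithms," arXiv:1501.02414.

[8] X. Liu, Z. Xie and S. Zhang, "Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift," arXiv:2605.07104.

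[9] J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Automat. Control*, vol. 31, pp. 803–812, 1986.

[10] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automat. Control*, vol. 54, pp. 48–61, 2009.

[11] P. C. B. Phillips and V. Solo, "Asymptotics for linear processes," *Ann. Statist.*, vol. 20, pp. 971–1001, 1992.

[12] H. Rademacher, "Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen," *Math. Ann.*, vol. 87, pp. 112–138, 1922.

[13] D. Menchoff, "Sur les séries de fonctions orthogonales," *Fund. Math.*, vol. 4, pp. 82–105, 1923.

[14] M. Veraar and J. van Winden, "No free lunch for continuity of stochastic convolutions," arXiv:2609.12688.

[15] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001.
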